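# Computational Limits of Language Model Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** KL-regularized alignment has a known optimal reward–KL frontier, but reaching it is expensive. Best-of-$N$ and the Monte Carlo estimator of the frontier both stop at $\log N$ nats. They therefore need $e^{\Omega(T)}$ samples when the KL budget grows linearly with the response length $T$. We determine the cost of optimal alignment when no phase transition separates the base model from the aligned one, meaning that the conditional partition functions have no complex zeros near $[0,1/\lambda]$. Here $\lambda$ is the KL penalty. Using only next-token probabilities and rewards of complete responses, we sample the optimal policy and compute the frontier with $T^{O(1/\lambda+\log\log T)}$ queries. For binary tokens, coming within $\varepsilon$ nats per token of the optimum takes $T^{O(1/\lambda+\log\log(1/\varepsilon))}$ queries, a polynomial number. No value model or training is needed. We prove that both iterated logarithms are necessary for every algorithm. In particular, for $1\le 1/\lambda\le\log T$, optimal alignment without phase transitions has query complexity $T^{\Theta(1/\lambda+\log\log T)}$.

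## 1 Introduction

Alignment trades expected reward against KL divergence from a base model. Monteiro Paes, Mackraz, Theobald and Danieli [1] show that the optimal reward gain is $\lambda$ times a Jeffreys divergence, and they estimate it from base model samples. In their experiments best-of-$N$ nearly attains this limit, while PPO and GRPO do not. They leave two questions open. Can the limit be reached without the inference cost of best-of-$N$? Can it be estimated efficiently when the KL budget is large?

For arbitrary rewards the answer to both is no. Let the base model be uniform on $T$ bits, and let one unknown string have reward $T$ and all others reward zero. Finding that string takes $\Omega(2^T)$ queries. In this example the optimal policy jumps from the base model to a point mass as $1/\lambda$ passes $\log 2$, which is a *phase transition*. We answer both questions for all models and rewards that have no phase transition at any prefix.

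**Reaching the Limit.** Without phase transitions, the value of a prefix is an analytic function of $1/\lambda$. It can be extrapolated a short distance, at some loss of accuracy. Rollouts guided by the extrapolated values then restore the accuracy in full. Alternating the two steps takes us from the base model to the aligned model in very few rounds.

**The Cost Is Optimal.** Each round multiplies the cost by a polynomial factor. We construct rewards with no phase transition at any penalty on which this multiplication cannot be avoided.

We prove the following results.

- **Optimal alignment at almost polynomial cost.** The optimal policy can be sampled, and its reward and KL divergence computed, with $T^{O(1/\lambda+\log\log T)}$ queries (Theorem 1).
- **Near-optimal alignment at polynomial cost.** For binary tokens, allowing $\varepsilon$ nats per token replaces $\log\log T$ by $\log\log(1/\varepsilon)$ (Theorem 2).
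- **Matching lower bounds.** The exponent of Theorem 1 and the dependence on $\varepsilon$ in Theorem 2 are optimal up to constant factors in the exponent (Theorem 3).

This summary takes the vocabulary size and reward range to be polynomial in $T$, and the zero-free region to have constant width. The theorems give the general dependence.

## 2 Background

**Language and reward models.** Fix a prompt. A response $y$ has $T$ tokens from a vocabulary of size $V\ge2$. The base model is $\pi_0$, and the reward satisfies $r(y)\in[0,R]$. Prefixes $h$ are always assumed to have positive base probability. A *query* returns either the next-token distribution $\pi_0(\cdot\mid h)$ at a chosen prefix or the reward of a chosen complete response.

**KL-regularized alignment.** For complex $z$ and real $b$, define
$$Z_h(z)=\mathbb E_{\pi_0}[e^{zr}\mid h],\qquad u_h(b)=\log Z_h(b),\qquad \pi_b(a\mid h)=\pi_0(a\mid h)\frac{Z_{ha}(b)}{Z_h(b)}.$$
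Write $\beta=1/\lambda$. The objective $\mathbb E_\pi r-\lambda\,\mathrm{KL}(\pi\|\pi_0)$ is maximized by $\pi_\beta$, and any other policy $\pi$ falls short by exactly $\lambda\,\mathrm{KL}(\pi\|\pi_\beta)$. The frontier consists of the pairs $(\mathrm{KL}(\pi_\beta\|\pi_0),\Delta)$, where $\Delta=\mathbb E_{\pi_\beta}r-\mathbb E_{\pi_0}r$. By [1, Theorem 1], $\Delta/\lambda$ is the Jeffreys divergence between $\pi_0$ and $\pi_\beta$.

**The $\log N$ barrier.** A rule that selects one of $N$ base samples has $\pi\le N\pi_0$, so its KL divergence is at most $\log N$. The KL estimator of [1] equals $\log N$ minus the entropy of its normalized importance weights, so it has the same ceiling. Related coverage barriers are known for importance sampling [2, 3] and for alignment [4, 5].

**Guided generation.** Backtracking and particle filters sample efficiently when they are *given* a sufficiently accurate value model [6, 7, 8]. We must produce the values ourselves. Rege [9] shows that prefix access can give exponential savings on a family where the base model's probabilities reveal a hidden path.

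**Zeros and algorithms.** Describing phase transitions by complex zeros goes back to Yang and Lee [10]. Barvinok's method [11] turns a zero-free region into a quasi-polynomial algorithm by a single Taylor expansion. Patel and Regts [12] make it polynomial for bounded-degree graph problems, using structure that a black-box reward lacks. Our algorithm combines Barvinok's extrapolation with self-reducibility and the self-correction of approximate counts [13, 14]. Nested rollouts also appear in [15]. To our knowledge, the alternation of extrapolation and correction, its iterated-logarithmic depth, and the lower bound are new.

## 3 Reaching the Limits of Alignment

### 3.1 Alignment Without Phase Transitions

**Definition 1 (Width).** An instance has *width* $w$ at penalty $\lambda$ if $Z_h(z)\neq0$ for every prefix $h$ and every complex $z$ at distance less than $w$ from $[0,1/\lambda]$.

The mean reward of $\pi_b$ after $h$ is $Z_h'(b)/Z_h(b)$. The zeros are thus the singularities of the reward curve, and width bounded below as $T$ grows expresses the absence of phase transitions. The example in the introduction has zeros at distance $\pi/T$ from the real axis.

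**Proposition 1 (Examples).**

1. Every instance has width $\pi/R$.
2. If the tokens are independent and $r=\sum_t f_t(y_t)$ with $f_t\in[0,1]$, the instance has width $\pi$.
3. Suppose each prefix determines a state $s_t$, the law of future states given the prefix depends only on $(t,s_t)$, and $r=\sum_t f_t(s_t)$ with $f_t\in[0,1]$. Suppose also that $\Pr(s_{t+m}=\cdot\mid s_t=s)\le C\Pr(s_{t+m}=\cdot\mid s_t=s')$ for all $t\le T-m$ and all $s,s'$. Then the instance has a positive width that depends only on $m$, $C$ and $\lambda$.

Item 2 contains the memoryless setting of [16]. In item 3 the state space can be arbitrarily large and unknown to the algorithm. Section 4 gives examples of constant width whose rewards have long-range, nonadditive structure.

### 3.2 Sampling the Optimal Policy and Computing the Frontier

The algorithm is given $R$ and a valid width $w$. By Proposition 1 we may assume $Rw\ge1$. Set
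$$A=\lceil 64\,TVRw\rceil .$$

**Theorem 1 (Cost of Optimal Alignment).** On every instance of width $w$, one can sample a response within total variation $\delta$ of $\pi_{1/\lambda}$ using
$$A^{O\left(\frac1{\lambda w}+\log\log A\right)}\operatorname{polylog}(2/\delta)$$
queries and arithmetic operations. With a further factor $\delta^{-2}$, one can estimate $\Delta/\lambda$ and $\mathrm{KL}(\pi_{1/\lambda}\|\pi_0)$ to within $\delta$ nats, with probability at least $0.99$.

The hypothesis is inherited by every larger penalty, so the theorem applies to the whole frontier up to this point.

The algorithm builds a sequence of estimators. Level $k$ estimates $u_h(b)$ to accuracy $A^{-5}$ for every prefix $h$ and every $b\le b_k$. Level $k+1$ takes two steps.

1. **Extrapolate.** Fit a polynomial to level-$k$ estimates. This gives values at the new $b$ with accuracy $1/T$.
2. **Correct.** Generate responses token by token from those values and average their importance weights. The weights are unbiased and bounded, so averaging restores accuracy $A^{-5}$.

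The ratio $b_k/w$ starts at $1/A$. Each level replaces it by its *square root* until it reaches $1/4$, and afterwards increases it by $1/4$. These two phases give the two terms in the exponent. For comparison, a single expansion at zero uses $e^{O(1/(\lambda w))}\log A$ derivatives, and that number appears in the exponent of its cost.

If a small loss per token is acceptable, fewer levels suffice.

**Theorem 2 (Cost of Near-Optimal Alignment).** Let $V=2$ and $0<\varepsilon\le1/20$. On every instance of width $w$, one can sample within total variation $\delta$ of a policy $\pi$ with $\mathrm{KL}(\pi\|\pi_{1/\lambda})\le\varepsilon T$, using
$$A^{O\left(\frac1{\lambda w}+\log\log\frac1\varepsilon\right)}\operatorname{polylog}(2/\delta)$$
queries and arithmetic operations.

The objective value of this policy is within $\lambda\varepsilon T$ of the optimum. A larger vocabulary can be encoded in bits, provided Definition 1 holds for the bit prefixes.

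## 4 Why No Algorithm Is Faster

Let $\mathcal H_T$ be the class of instances with binary tokens, uniform base model, rewards in $[0,T]$, and no zero of any $Z_h$ in the strip $|\operatorname{Im}z|<\pi/2$. These instances have width $\pi/2$ at every penalty.

**Theorem 3 (Computational Limit of Alignment).** There are constants $c,\varepsilon_0>0$ such that the following holds for all large $T$, all $1\le1/\lambda\le\log T$, and all adaptive randomized algorithms.

1. An algorithm making at most $T^{c(1/\lambda+\log\log T)}$ queries has, on some instance in $\mathcal H_T$, an output law at total variation at least $0.99$ from $\pi_{1/\lambda}$.
2. An estimator of $\Delta$ with the same budget errs by more than $\sqrt T$ with probability at least $0.49$ on some instance in $\mathcal H_T$.
3. Let $T^{-1/2}\le\varepsilon\le\varepsilon_0$. An algorithm making at most $T^{c\log\log(1/\varepsilon)}$ queries has, on some instance in $\mathcal H_T$, an output law at total variation more than $0.4$ from every $\pi$ with $\mathrm{KL}(\pi\|\pi_{1/\lambda})\le\varepsilon T$.

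On $\mathcal H_T$ we have $A=\Theta(T^2)$. Hence sampling the optimal policy and computing its reward gain both have query complexity
$$T^{\Theta(1/\lambda+\log\log T)}.$$
For fixed $\lambda\le1$, coming within $\varepsilon$ nats per token has complexity $T^{\Theta(\log\log(1/\varepsilon))}$.

The hard reward is a chain of random walks with hidden step signs. The endpoint of each walk, after masking noise is added, sets the *number of steps* in the next. The effective tilt on a walk is therefore $\log\cosh$ of the tilt on the following one. Starting from $1/\lambda$, this iteration stays significant for order $1/\lambda+\log\log T$ links. We show that each link multiplies the cost of learning about the first walk by a power of $T$.

## 5 Final Discussion

**Conclusion.** In the absence of phase transitions, the limit identified in [1] can be computed and attained with far fewer queries than best-of-$N$ uses. The cost is almost polynomial in the response length, and no black-box algorithm can make it polynomial.

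**Implications and Future Work.** Under Definition 1, terminal rewards suffice to construct the accurate value model that guided generation usually assumes. Theorem 1 also applies to any Gibbs distribution with an efficiently computable energy that is zero-free under prefix pinnings. A natural next question is when a learned value model can store the output of each level, so that the costs of the levels add rather than multiply.

**Limitations.** Our exponents have large constants, and we do not propose the algorithm for deployment. We run no experiments and do not know the width of real model and reward pairs. Definition 1 concerns all prefixes, including unlikely ones. The lower bound is for black-box rewards and does not cover methods that inspect a reward model's weights.

## References

[1] L. Monteiro Paes, N. Mackraz, B.-J. Theobald, F. Danieli. Theoretical limits of language model alignment. arXiv:2605.07105, 2026.

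[2] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

[3] A. Block, A. Shetty. Partition function estimation under bounded f-divergence. arXiv:2602.23535, 2026.

[4] A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy, D. Foster. Is best-of-N the best of them? arXiv:2503.21878, 2025.

[5] D. Foster, Z. Mhammedi, D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? *COLT*, 2025.

[6] D. Rohatgi et al. Taming imperfect process verifiers: a sampling perspective on backtracking. 2025.

[7] Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

[8] N. Golowich et al. Reject, resample, repeat. arXiv:2603.07887, 2026.

[9] A. K. Rege. The role of generator access in autoregressive post-training. arXiv:2604.04855, 2026.

[10] C. N. Yang, T. D. Lee. Statistical theory of equations of state and phase transitions I. *Phys. Rev.*, 1952.

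[11] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[12] V. Patel, G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.*, 2017.

[13] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 1986.

[14] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.*, 1989.

[15] T. Cazenave. Nested Monte-Carlo search. *IJCAI*, 2009.

[16] J. Q. Yang, S. Salamatian, Z. Sun, A. T. Suresh, A. Beirami. Asymptotics of language model alignment. *ISIT*, 2024.

[17] G. Regts. Absence of zeros implies strong spatial mixing. *Probab. Theory Related Fields*, 2023.

[18] L. Ahlfors. An extension of Schwarz's lemma. *Trans. Amer. Math. Soc.*, 1938.

[19] M. Bellare, P. Rogaway. The security of triple encryption and a framework for code-based game-playing proofs. *EUROCRYPT*, 2006.

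# Supplementary Material

## A Preliminaries and Notation

Logarithms are natural unless a base is shown. We use two classical facts about holomorphic functions.

**Carathéodory's inequality.** If $f$ is holomorphic on $|z|<w$, with $f(0)=0$ and $\operatorname{Re}f\le M$, then $|f^{(j)}(0)|/j!\le2M/w^j$ for all $j\ge1$.

**Schottky's theorem, in the form of [18].** If $f$ is holomorphic on $|\zeta|<1$ and omits $0$ and $1$, then
$$\log|f(\zeta)|\le\frac{1+|\zeta|}{1-|\zeta|}\bigl(7+\max\{0,\log|f(0)|\}\bigr).$$

When an algorithm calls a randomized estimator, its *ideal run* is the run in which every inaccurate estimate is replaced by the true value. The actual and ideal runs differ with probability at most the number of calls times the failure probability of one call.

## B Theoretical Results and Proofs

### B.1 Proofs for Section 3

**Proof of Proposition 1.** If $|\operatorname{Im}z|<\pi/R$, the numbers $e^{zr}$ lie in a common open half-plane, so their average is nonzero. This gives item 1. Applying it to each independent factor gives item 2.

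For item 3, let $\kappa=(2Ce^{(\beta+1)m})^{-2}$. Choose $\phi\in(0,1]$ so small that $2(1-\kappa)\tan(\phi/2)\le(1-\kappa/2)\phi$, and let $w=\kappa\phi/(16m)$. Fix $z=\xi+i\eta$ within distance $w$ of $[0,\beta]$. Let $v_t(s)$ be the moment generating function at $z$ of the future reward, given $s_t=s$.

We show by backward induction that the numbers $v_t(s)$ are nonzero and have arguments in an interval of length $\phi$. This is clear when $T-t<m$. Otherwise, rotate $v_{t+m}$ so that its arguments $\alpha(\cdot)$ lie in $[-\phi/2,\phi/2]$. Write
$$v_t(s)=\mathbb E[e^{zF}v_{t+m}(s_{t+m})\mid s_t=s],$$
where $F\in[0,m]$ is the reward of the next $m$ steps. Every term has argument at most $\pi/3$ in absolute value, so $v_t(s)\ne0$.

Moreover, $\tan\arg v_t(s)$ is the average of $\tan(\alpha+\eta F)$ under the conditional law reweighted by $e^{\xi F}|v_{t+m}|\cos(\alpha+\eta F)$. For two starting states, the reweighted laws of $s_{t+m}$ have density ratio at least $\kappa$. Also $|\tan(\alpha+\eta F)-\tan\alpha|\le4wm$. The two tangents, and hence the two arguments, differ by at most $2(1-\kappa)\tan(\phi/2)+8wm\le\phi$. Finally, $Z_h(z)$ is an exponential times $v_t(s_t)$. ∎

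**Lemma 1 (Extrapolation).** Let $A^{-1/2}\le x\le1/2$ and $d=\lfloor\log A/\log(1/x)\rfloor$. Let $t_0<\dots<t_d$ be equally spaced with $t_d-t_0=wx^2$, and let $b\in[t_0,t_0+wx]$. Assume all these points lie in $[0,\beta]$. If each $u_h(t_j)$ is given with error at most $A^{-5}$, the interpolating polynomial at $b$ is within $1/T$ of $u_h(b)$.

*Proof.* For $t\in[0,\beta]$, the function $\log(Z_h(t+z)/Z_h(t))$ is holomorphic on $|z|<w$ and has real part at most $Rw$. Carathéodory's inequality gives $|u_h^{(j)}(t)|/j!\le2Rw/w^j$. With exact data, the Lagrange remainder is therefore at most
$$2Rw\,x^{d+1}\le 2Rw/A\le1/(2T).$$
The absolute values of the Lagrange basis polynomials at $b$ sum to at most
$$\sum_{j=0}^d\frac{(wx)^d}{(wx^2/d)^d\,j!\,(d-j)!}=\frac{(2d/x)^d}{d!}\le\Bigl(\frac{2e}{x}\Bigr)^d\le x^{-4d}\le A^4. \tag{1}$$
Errors in the data thus contribute at most $1/A\le1/(2T)$. ∎

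**Lemma 2 (Correction).** Complete a prefix $h$ as follows. At each prefix $h'$, obtain possibly random *guides* $v(h'a)$ within $1/T$ of $u_{h'a}(b)$. Draw the next token from $\hat\pi(a\mid h')\propto\pi_0(a\mid h')e^{v(h'a)}$. For the resulting response $y$, set
$$W=e^{br(y)}\prod_{t>|h|}\frac{\pi_0(y_t\mid y_{<t})}{\hat\pi(y_t\mid y_{<t})}.$$
Then $e^{-2}\le W/Z_h(b)\le e^2$, and $\mathbb E[W\mathbf 1\{y=y'\}]=Z_h(b)\,\pi_b(y'\mid h)$ for every $y'$.

*Proof.* At each step $\hat\pi/\pi_b\in[e^{-2/T},e^{2/T}]$, and $W=Z_h(b)\prod_t(\pi_b/\hat\pi)$. This gives the bounds. Given the guides at a step, the probability of the chosen token cancels the denominator of its factor. This gives the identity. ∎

Define
$$b_0=w/A,\qquad \rho_k=\min\{b_k,w/4\},\qquad b_{k+1}=b_k-\rho_k+\sqrt{\rho_kw}.$$
Then
$$b_k\ge\min\{w/4,\;wA^{-2^{-k}}\}, \tag{2}$$
and $b_{k+1}=b_k+w/4$ once $b_k\ge w/4$. Hence $b_K\ge\beta$ for $K=\lceil\log_2\log_2A\rceil+\lceil4\beta/w\rceil$.

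**Lemma 3 (Levels).** For every $k\ge0$, every prefix $h$ and every $0\le b\le\min\{b_k,\beta\}$, one can estimate $u_h(b)$ within $A^{-5}$, with failure probability at most $A^{-15}$, using at most $A^{17(k+1)}$ queries.

*Proof.* We first supply guides for Lemma 2. At level zero the guide $0$ is valid, since $0\le u_{h'}(b)\le Rw/A\le1/T$. At level $k+1$ we may assume $b>b_k$, as otherwise level $k$ applies. Obtain each guide from Lemma 1 with $x=\sqrt{\rho_k/w}$, using fresh level-$k$ estimates at nodes spanning $[b_k-\rho_k,b_k]$.

A *batch* averages $A^{12}$ independent weights $W$ and returns the logarithm. It makes at most $A^{12}TV(d+1)\le A^{14}$ calls to the previous level. It therefore differs from its ideal run with probability at most $1/A$.

In the ideal run $W/Z_h(b)$ has mean one and variance at most $e^2$. By Chebyshev's inequality, the relative error of the average exceeds $A^{-5}/2$ with probability at most $30/A^2$. Since $A\ge128$, a batch is accurate to $A^{-5}$ with probability at least $3/4$. The median of $A^2$ batches fails with probability at most $e^{-A^2/8}\le A^{-15}$.

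In total there are at most $A^{16}$ recursive calls and $A^{15}$ direct queries. The query bound follows by induction. ∎

**Proof of Theorem 1.** Use level $K$ to obtain guides at $b=\beta$ and an estimate $\hat Z$ of $Z_\varnothing(\beta)$. Generate $(y,W)$ as in Lemma 2, and accept $y$ with probability $\min\{1,W/(e^3\hat Z)\}$.

In the ideal run $W/(e^3\hat Z)\in[e^{-6},1]$, and Lemma 2 shows that an accepted response has law exactly $\pi_\beta$. So $O(\log(2/\delta))$ attempts produce a response except with probability $\delta/2$. Taking a median of $O(\log(A/\delta))$ repetitions for every estimate makes the actual and ideal runs agree except with probability $\delta/2$. The arithmetic overhead is polynomial in $A$ per call.

For the frontier, we have
$$\Delta/\lambda=\beta(\mathbb E_{\pi_\beta}r-\mathbb E_{\pi_0}r),\qquad \mathrm{KL}(\pi_\beta\|\pi_0)=\beta\,\mathbb E_{\pi_\beta}r-\log Z_\varnothing(\beta).$$
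Estimate the two means from $O((1+\beta R)^2/\delta^2)$ samples, with total sampling error below $0.001$ in total variation. Estimate $Z_\varnothing(\beta)$ from $O(\delta^{-2})$ weights. Since $\beta R\le KA$, the cost is as stated. ∎

**Proof of Theorem 2.** We extrapolate next-token probabilities directly. Following an idea of Regts [17], we use the values they omit to bound them independently of $T$.

*A change of variable.* Put $\Lambda=\beta/w$ and $\gamma=e^{-2\Lambda}/5$, and let
$$\psi(\zeta)=-\tfrac w2\log\bigl(1-(1-e^{-2\Lambda-1})\zeta\bigr).$$
On the unit disc, $|\operatorname{Im}\psi|<\pi w/4$ and $-w/2<\operatorname{Re}\psi<\beta+w/2$. So $\psi$ maps the disc into the zero-free region. Also $\psi(\zeta_*)=\beta$ for some $\zeta_*\in[0,1-3\gamma]$.

Fix a prefix $h$ after which both tokens are possible, since otherwise the next token is forced. The function
$$p(\zeta)=\pi_0(1\mid h)\,\frac{Z_{h1}(\psi(\zeta))}{Z_h(\psi(\zeta))}$$
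omits $0$ because $Z_{h1}$ has no zeros, and omits $1$ because $Z_{h0}$ has none. Since $p(0)\in(0,1)$, Schottky's theorem gives $|p|\le e^{14/\gamma}$ on $|\zeta|\le1-\gamma$. The quantity we want is $p_*=p(\zeta_*)=\pi_\beta(1\mid h)$.

*Parameters.* Let
$$d=\bigl\lceil\gamma^{-1}\bigl(15/\gamma+\log(12/\varepsilon)\bigr)\bigr\rceil,\qquad k=\lceil\log_2d\rceil=O(\Lambda+\log\log(1/\varepsilon)).$$
If $(2e/\gamma)^d>A$, then $\log\log A=O(k+\Lambda)$ and Theorem 1 already gives the result. If $\beta\le b_k$, the sampler of Theorem 1 needs only level $k$. Assume neither holds.

*Interpolation.* Interpolate $p$ at $d+1$ equally spaced nodes spanning $[0,\rho]$, where $\rho=\gamma A^{-1/d}$. Hermite's remainder formula on the circle $|\zeta|=1-\gamma$ bounds the error at $\zeta_*$ by
$$\frac{e^{14/\gamma}}{2\gamma}\Bigl(\frac{1-3\gamma}{1-2\gamma}\Bigr)^{d+1}\le e^{15/\gamma-\gamma d}\le\frac\varepsilon{12}.$$
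By (2), $\psi(\rho)\le w\rho\le b_k$. Level $k$ therefore gives $p$ at the nodes with error at most $3A^{-5}$. As in (1), interpolation amplifies this error by at most $(2e/\rho)^d\le A^2$. Since $A\ge e^d\ge12/\varepsilon$, we obtain $\hat p$ with $|\hat p-p_*|\le\varepsilon/6$.

*The policy.* If $\hat p\le1/2$, emit $1$ with probability $\tilde p=\max\{0,\hat p-\varepsilon/6\}$. Then $p_*-\varepsilon/3\le\tilde p\le p_*\le2/3$. The KL divergence for this token is at most $\log\frac{1-\tilde p}{1-p_*}\le\varepsilon$. If $\hat p>1/2$, exchange the roles of the two tokens.

By convexity and the chain rule, the output law $\pi$ of the ideal run satisfies $\mathrm{KL}(\pi\|\pi_\beta)\le\varepsilon T$. Medians bring the actual run within total variation $\delta$ of it. ∎

### B.2 Proofs for Section 4

**The instance.** Let $q$ be a large even integer and $L\ge1$. Set
$$n=q^{18},\qquad m_k=3^{L-k}n,\qquad D_1=q^6,\qquad D_2=q^{10}.$$
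Tokens are $\pm1$ and the base model is uniform. Give every prefix $h$ an independent uniform hidden sign $\sigma(h)$. The *step* at position $t$ is $\sigma(y_{<t})y_t$. For any fixed signs, the steps after any prefix are independent and uniform under $\pi_0$.

We define random functions with an integer parameter $\theta$. In each formula, $e_1,e_2,\dots$ are the steps of the initial block $x$, and the function on the right uses the signs in the subtree below $x$. Let $F_0^\theta$ be the constant $\theta$. For $0\le k<L$, let
$$\begin{aligned}
G_k^\theta(x,y')&=F_k^{\,\theta+(e_1+\dots+e_n)/2}(y'),&&|x|=n&&\text{(mask block)},\\
F_{k+1}^\theta(x,y')&=G_k^{\,e_1+\dots+e_{m_{k+1}+\theta}}(y'),&&|x|=2m_{k+1}&&\text{(count block)}.
\end{aligned}$$
The parameter ranges are $|\theta|\le m_k$ for $F_k$ and $|\theta|\le2m_{k+1}$ for $G_k$. They are consistent because $2m_{k+1}+n/2\le m_k$. Finally, with $|x|=n$ and $S=e_1+\dots+e_n$, define two rewards
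$$r(x,y')=F_L^{S}(y'),\qquad r_0(x,y')=F_L^0(y').$$
The total length is $(3^L+L)n$, and the rewards lie in $[-3^Ln,3^Ln]$. When $2\cdot3^Ln\le T$, we pad with ignored tokens and shift the rewards into $[0,T]$. The shift changes neither the zeros, the policies nor the gain, so we omit it.

**Lemma 4 (Partition functions).** Let $g_0(z)=z$ and $g_{k+1}=\log\cosh g_k$. For every choice of signs:

1. both instances belong to $\mathcal H_T$;
2. under the optimal policy for $r$, the first $n$ steps are independent with mean $\tanh g_L(\beta)$;
3. the optimal gains for $r$ and $r_0$ do not depend on the signs, and differ by at least $n\,g_{L+1}(\beta)/\beta$.

*Proof.* On the strip $|\operatorname{Im}z|<\pi/2$ we have $\operatorname{Re}\cosh z>0$. So the principal branch of $\log\cosh$ maps the strip into itself, and every $g_k$ is defined there. Induction gives
$$\mathbb E\,e^{zF_k^\theta}=c_k(z)\,e^{\theta g_k(z)},\qquad c_0=1,\qquad c_{k+1}=c_k\cosh(g_k/2)^n\cosh(g_k)^{m_{k+1}}.$$
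Conditioning on a prefix fixes the parameter of the current block and replaces some of its $\cosh$ factors by exponentials. All factors are nonzero on the strip, which proves item 1.

The first $n$ steps have tilted law proportional to $e^{Sg_L(\beta)}$, which proves item 2. The two log-partition functions differ by $n\,g_{L+1}$. This function is convex on $[0,\infty)$ and vanishes at zero together with its derivative. The gains therefore differ by $n\,g_{L+1}'(\beta)\ge n\,g_{L+1}(\beta)/\beta$. ∎

We now show that queries can usually be answered without knowing $\theta$. The argument uses lazy sampling and hybrids, as in [19]. Fix a budget $Q$. A *strategy* is an adaptive randomized algorithm making at most $Q$ queries.

**Definition 2 (Hidden parameter).** A family of random functions $(H^\theta)$ is *$(D,p,\tau)$-hidden* if every *centre* $\theta_0$ in its parameter range has a simulator with the following properties. The simulator answers queries and may at some moment *read* $\theta$. Until then its behavior does not depend on $\theta$. For every strategy:

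- **(H1)** If $|\theta-\theta_0|\le D$, the transcripts with the simulator and with $H^\theta$ are within total variation $\tau$.
- **(H2)** $\Pr(\text{read})\le p\,\mathbb E\nu$, where $\nu$ counts the queries up to and including the one that causes the read, or all queries if there is no read.

Each block above has the form $(x,y')\mapsto H_x^{\theta_x}(y')$. Given the signs of the block, the $H_x$ are independent copies of one family. Call $x$ a *child*.

In a *modified experiment*, each child first queried before a stopping moment is served by its own independent simulator, with a centre fixed in advance. If that simulator reads, it receives $\theta_x$, and we say that $x$ is *exposed*. Children first queried after the stopping moment are served by true copies. The decision to stop is taken only at exposures.

**Lemma 5 (Replacement).** Let $(H^\theta)$ be $(D,p,\tau)$-hidden. Suppose that for each $j\le Q$, with probability at least $1-e^{-q}$, the $j$th distinct child queried is either not simulated or has its parameter within $D$ of its centre. Then:

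1. the joint law of the transcript and the block's signs is within $\tau'=Q(\tau+e^{-q})$ of the true joint law;
2. $\mathbb EX\le p\,\mathbb E\nu$, where $X$ and $\nu$ count exposures and queries up to and including the stopping moment, or all of them if there is no stop.

*Proof.* In hybrid $j$, the first $j$ children follow the modified rule and all others are true copies. Hybrids $j-1$ and $j$ agree with the modified experiment until the $j$th child is first queried. After that, the stopping moment has no effect on any answer. Condition on the block's signs and the history so far. The rest of the experiment is then a strategy interacting with this child. By (H1), the two hybrids differ by at most $\tau+e^{-q}$. Summing over $j$ proves item 1.

Until the $j$th child reads, the rest of the experiment, halted at the stopping moment, is again a strategy for that child. Apply (H2) and sum over $j$. Each query goes to one child, so item 2 follows. ∎

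A count block enlarges the range over which the parameter is hidden.

**Lemma 6 (Count block).** If $G_k$ is $(D_1,p,\tau)$-hidden, then $F_{k+1}$ is $(D_2,p,\tau')$-hidden.

*Proof.* Given the centre $\theta_0$, let $m=\max\{0,m_{k+1}+\theta_0-D_2\}$. The simulator draws the block's signs and runs the modified experiment, giving child $x$ the centre $e_1+\dots+e_m$. It stops and reads $\theta$ at the first exposure.

Before that moment, the run does not depend on the signs at positions after $m$. Suppose $|\theta-\theta_0|\le D_2$. The parameter of the $j$th child, if it is simulated, then differs from its centre by a sum of at most $2D_2$ independent uniform signs. By Hoeffding's inequality, this exceeds $D_1$ in absolute value with probability at most
$$2e^{-D_1^2/(4D_2)}=2e^{-q^2/4}\le e^{-q}.$$
Lemma 5 now gives (H1) and (H2). ∎

A mask block shrinks the range again, but makes reads much rarer.

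**Lemma 7 (Mask block).** If $F_k$ is $(D_2,p,\tau)$-hidden, then $G_k$ is $(D_1,4p/q,\tau')$-hidden.

*Proof.* Fix a centre $\theta_0$, and write $s=\theta-\theta_0$ with $|s|\le D_1$. Split the $n$ positions into $q^2$ consecutive windows of length $q^{16}$. Let $f$ be the probability mass function of half the sum of $q^{16}$ uniform signs. It is symmetric and unimodal on the integers, with maximum at most $q^{-8}$. So $f_*(v)=f(|v|+D_1)$ satisfies
$$f_*(v)\le f(v-s),\qquad \sum_vf_*(v)\ge1-2D_1q^{-8}=1-2/q^2. \tag{3}$$

*The experiment.* Draw the block's signs and an independent uniform window $J$. Run the modified experiment with all centres equal to $\theta_0$. For a child $x$, let $x^-$ and $x^+$ be its prefixes just before and at the end of window $J$. Let $U_x$ be $s$ plus half the sum of its steps in that window. When $x$ is exposed, stop in any of the following cases:

- (a) This is exposure number $q+1$.
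- (b) An earlier exposed child has the same $x^-$ but a different $x^+$.
- (c) No earlier exposed child has the same $x^-$, and a fresh coin with success probability $f_*(U_x)/f(U_x-s)$ fails.

*The experiment does not need $\theta$ until it stops.* Draw only $J$ and the signs outside the window in advance. Note that $\theta_x$ equals $\theta_0+U_x$ plus half the sum of the steps outside the window. So only $U_x$ is needed at an exposure.

If $x^+$ has occurred at an earlier exposure, $U_x$ is already known. If $x^-$ is new, the window signs below it are untouched. The probability that the coin succeeds and $U_x=v$ is then exactly $f_*(v)$, which does not depend on $s$. We draw this outcome directly.

On stopping, read $\theta$ and draw the window signs from their conditional law given the run. If $|s|>D_1$, continue arbitrarily. This defines a simulator that reproduces the experiment exactly whenever $|s|\le D_1$.

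*Property (H1).* Fix the coins of the strategy and of the children's simulators. Before the stop, the queries are determined by at most $q$ exposed parameters, each with at most $n+1$ possible values. Hence the $j$th child, if simulated, belongs to a set of at most $(n+1)^q$ strings that does not depend on the signs. By Hoeffding's inequality and a union bound, it has $|\theta_x-\theta_0|>D_2$ with probability at most
$$2(n+1)^qe^{-2(D_2-D_1)^2/n}\le2(n+1)^qe^{-q^2/2}\le e^{-q}.$$
Lemma 5 gives (H1).

*Property (H2).* The run up to the stop does not depend on $\theta$, so take $\theta=\theta_0$. Condition on the history until the first exposure, which is independent of $J$. Compare with the experiment that never stops. It has the same exposures up to the stop, and its whole sequence of exposures is independent of $J$.

The first $q$ exposed strings form a prefix tree with fewer than $q$ branching nodes. Case (b) requires one of them to branch inside window $J$. So (b) occurs among these exposures with probability at most $q/q^2$. By (3), case (c) occurs among them with probability at most $2/q$. Therefore
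$$\Pr(\text{read})\le\frac3q\Pr(X\ge1)+\Pr(X>q)\le\frac4q\,\mathbb EX\le\frac{4p}{q}\,\mathbb E\nu,$$
where the last step is Lemma 5. ∎

**Proof of Theorem 3.**

*Parameters.* Take $L=j+i$, where

- for items 1 and 2, $j=\lfloor\beta/10\rfloor$ and $i=\lfloor\frac12\log_2\log T\rfloor$;
- for item 3, $j=0$ and $i=\lfloor\frac12\log_2\log(1/\varepsilon)\rfloor$.

Let $q$ be the largest even integer with $2\cdot3^Lq^{18}\le T$. For large $T$ we have $n\ge T/(4\cdot3^L)\ge T^{0.8}$. Put $Q=\lfloor(q/4)^{L/2}\rfloor\ge T^{L/50}$. For small enough $c$ and $\varepsilon_0$, this is at least the budget in the theorem.

*The algorithm learns nothing about the first block.* The family $F_0$ is $(D_2,1,0)$-hidden, since its simulator can read at the first query. Apply Lemmas 7 and 6 alternately. This shows that $F_L$ is hidden with radius $D_2$ and $p=(4/q)^L$.

Now apply Lemma 5 to the first block of $r$ or $r_0$, with all centres zero, stopping at the first exposure. Until then the run is independent of that block's signs. So the $j$th child, if simulated, is out of range with probability at most $2e^{-D_2^2/(2n)}\le e^{-q}$.

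After these $2L+1$ applications of Lemma 5, the total variation error is at most $(2Q)^{2L+1}e^{-q}$. This is $o(1)$, because $L\log Q=O(\log^3T)$ and $q=T^{\Omega(1)}$. The probability of any exposure in the first block is at most $Q(4/q)^L=o(1)$.

Thus, up to total variation $o(1)$, the output is independent of the first block's signs and has the same law under $r$ and $r_0$.

*The optimal policy depends on the first block.* We have $\log\cosh v\ge v-1$ for $v\ge0$, and $\log\cosh v\ge v^2/3$ for $v\in[0,1]$. By monotonicity, $g_j(\beta)\ge1$ and $g_{j+l}(\beta)\ge3^{1-2^l}$ for all $l\ge0$. Hence
$$\mu:=\tanh g_L(\beta)\ge3^{-2^i}.$$
Let $E$ be the event $S\le n\mu/2$. Lemma 4 and Hoeffding's inequality give $\pi_\beta(E)\le e^{-n\mu^2/8}$.

For a response chosen independently of the signs, $S$ is a sum of $n$ uniform signs, so $E$ has probability at least $1-e^{-n\mu^2/8}$. In all cases $\mu=T^{-o(1)}$, so $n\mu^2\to\infty$. Averaging over the signs, there is a fixed instance on which the algorithm's output lies in $E$ with probability $1-o(1)$. This proves item 1.

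For item 2, Lemma 4 shows that the two gains differ by at least $T^{0.8-o(1)}>2\sqrt T$. The estimator has the same law under both rewards up to $o(1)$. It therefore errs by more than $\sqrt T$ on one of them with probability at least $1/2-o(1)$, and we can again fix the signs.

For item 3, any policy $\pi$ within total variation $0.4$ of the output has $\pi(E)\ge1/2$. The data processing inequality gives
$$\mathrm{KL}(\pi\|\pi_\beta)\ge\frac{n\mu^2}{16}-\log2\ge\frac{T\cdot9^{-\sqrt{\log(1/\varepsilon)}}}{64\log(1/\varepsilon)}-\log2 .$$
This exceeds $\varepsilon T$ when $\varepsilon_0$ is small enough and $\varepsilon T\ge\sqrt T$. ∎
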